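\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\opt{{\mathrm{O}\textsc{pt}}}
\def\reg{{\mathrm{reg}}}
\def\last{{\mathrm{last}}}
\def\KL{{\mathrm{KL}}}
\def\run{{\mathrm{run}}}
\allowdisplaybreaks

\begin{document}

\title{When Does Noise Make Fairness Unnecessary?\\ A Dichotomy for Linear Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In linear congestion games, best response dynamics can stay far from the optimum for exponentially many steps if some players move much more often than others. We determine when noise in the players' choices removes this effect. We consider all memoryless response rules that are continuous, treat the strategies symmetrically, depend only on cost differences and have bounded expected regret. The $n$ players share one rule and respond in an order fixed in advance, each at least once and at most $\beta$ times in every block of $T$ steps. The total noise is at most $\epsilon\le 1$ times the optimal cost $\opt$.

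We prove a dichotomy. Under the logit rule with temperature $\tau$, fairness is unnecessary: for every $\beta$, the expected approximation ratio is at most $5/2+3\epsilon/2+\delta$ at all but $\mathrm{poly}(n,T,\opt/\tau,1/\delta)$ steps. Under every other rule in the class, Gaussian noise included, the worst-case long-run ratio is $\Theta(\beta)$, with a constant depending on the rule and on $\epsilon$. In the games giving the lower bound, the inefficiency arises within two blocks from every initial state, even the optimum, and lasts forever. The reason is that any rule other than logit allows a cyclic process that keeps raising the potential. Finally, symmetric games reach a constant ratio under every rule in the class, regardless of $\beta$.
\end{abstract}

\centerline{{\bf Keywords}: Congestion Games, Fairness, Noisy Best Response Dynamics, Logit Dynamics.}

\section{Introduction}

Congestion games describe selfish users who compete for shared resources. Each of $n$ players selects a subset of the resources and pays the sum of their delays, and the delay of a resource grows with the number of its users. We study linear delays and evaluate a state by its approximation ratio, that is, its total cost divided by the optimal cost $\opt$. Equilibria of these games are efficient, but the players may need exponential time to find one. What matters in practice is therefore the quality of the states that they visit. For exact best responses, this quality is governed by how fairly the opportunities to move are distributed. We ask whether the same is true for players who make small random mistakes.

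{\bf Related work.}
Rosenthal \cite{R73} proved that congestion games have an exact potential function. With linear delays their price of anarchy is $5/2$ \cite{AAE05,CK05}. A constant ratio is reached quickly when the moving player is drawn at random \cite{GMV05}, and Roughgarden \cite{Rou15} showed that the bound $5/2$ itself extends to such dynamics and to no-regret learning.

The picture changes when the order of play is only required to be live, meaning that everybody moves in every block of $T$ steps. Awerbuch et al.\ \cite{AAEMS08} proved fast convergence to efficient states if players ignore small improvements, and gave exponentially long sequences of inefficient states for exact best responses. Fanelli et al.\ \cite{FFM08} and Fanelli and Moscardelli \cite{FM09} obtained a constant ratio after $O(\log\log n)$ blocks if each player moves a constant number of times per block. Our starting point is the work of Fanelli, Moscardelli and Skopalik \cite{FMS}, who allow up to $\beta$ moves per player and block. They prove that the ratio is $O(\beta)$ after $O(\log\log n)$ blocks, that it can remain $\Omega(\beta^{1-\gamma})$ for exponentially many steps for any fixed $\gamma>0$, and that $\beta$ plays no role in symmetric games. Their lower bound needs a special initial state and a finely balanced sequence of moves with tiny gains. It is natural to expect that a little noise would destroy it.

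The standard model of noisy play lets a player minimize randomly perturbed costs \cite{MP95}. Gumbel perturbations give the logit rule \cite{Blume93} and Gaussian ones give the probit rule; both are classical in traffic assignment \cite{DS77}. In a potential game, logit dynamics converges to the Gibbs distribution under every live order \cite{GG84}, and the states that it selects are efficient in linear congestion games \cite{AS09}. This convergence can take exponential time \cite{AFPPP}. Liu et al.\ \cite{LMRRW24} showed that reversible Markov chains nevertheless become locally stationary quickly, and that this suffices for several optimization problems.

It is known that the long-run states selected by noisy dynamics can depend on the noise model \cite{Blume03} and on whether players move simultaneously \cite{AFN10,Penna}. Balcan et al.\ \cite{BBM09} showed that small adversarial perturbations of the costs can drive the social cost up. In our setting, players move one at a time, and neither the perturbations nor the order react to the state. Logit choice has many characterizations; Sandomirskiy and Tamuz \cite{ST25}, for instance, derive it from the behavior of independent systems. We know of none in terms of the efficiency of a dynamics.

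{\bf Our Contribution.}
We settle the role of fairness for every \emph{response rule}. By this we mean a map from the current costs of a player's strategies to a distribution over them that is continuous, symmetric, invariant under a common shift of the costs, and has bounded expected regret. The noise level of a game is the sum of the players' regret bounds. Assume that it is at most $\epsilon\cdot\opt$ with $\epsilon\le1$, that all players use the same rule, and that the order of play is fixed in advance.

For the logit rule with temperature $\tau$, the expectation above is correct. Under every live order and from every initial state, the expected ratio is at most $5/2+3\epsilon/2+\delta$ at all but $\mathrm{poly}(n,T,\opt/\tau,1/\delta)$ steps (Theorem~\ref{thm:logit}). Thus inverse-polynomial noise recovers essentially the price of anarchy, however unfair the order is.

Our main result is that it is wrong for \emph{every} other rule. The bound $O(\beta)$ continues to hold (Theorem~\ref{thm:ub}), and there are games and periodic orders on which the ratio is $\Omega(\epsilon\beta)$ with probability at least $0.99$, at every step after the second block and from every initial state (Theorem~\ref{thm:lb}). The hidden constant depends only on the rule. For fixed $\epsilon$ the two bounds match (Corollary~\ref{cor:dich}). If the regret bound is polynomial in the number of strategies, as for probit, the ratio can be $n^{\Omega(1)}$ in games of polynomial size (Corollary~\ref{cor:poly}).

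This failure is of a stronger kind than those in \cite{AAEMS08,FMS}. Exact best responses never raise the potential, so they cannot lose more than a factor $2$ when started at the optimum, and under a live order they eventually reach an equilibrium. With any noise other than logit, both guarantees disappear. In particular, logit and probit, which are often treated as interchangeable, differ by an unbounded factor.

The lower bound rests on a characterization of logit (Lemma~\ref{lem:engine}). For any other rule, the costs of two interacting players can be varied around a cycle so that every step of the cycle lowers their expected cost. In the language of thermodynamics \cite{Sek10}, the two players form an engine that violates the second law. Many such engines drive a clock inside a linear congestion game, and the clock steers the remaining players. For the steering we adapt the hierarchy of blocking players from \cite{FMS}.

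Section~\ref{sec:model} contains the definitions. Section~\ref{sec:main} proves the dichotomy, and Section~\ref{sec:sym} treats symmetric games. Section~\ref{sec:conc} extends the long-run classification to rules with inertia and lists open questions.

\section{Model and Definitions}\label{sec:model}

A \emph{linear congestion game} has players $[n]=\{1,\dots,n\}$, a set $E$ of resources with delays $f_e(x)=a_ex+b_e$, where $a_e,b_e\ge0$, and strategy sets $\Sigma_i\subseteq 2^E$ of sizes $k_i$. It is \emph{symmetric} if all the $\Sigma_i$ coincide. In a state $S=(s_1,\dots,s_n)$, let $n_e(S)$ be the number of users of $e$. Player $i$ pays $c_i(S)=\sum_{e\in s_i}f_e(n_e(S))$, and the social cost is $C(S)=\sum_ic_i(S)$. We fix an optimal state $S^*$, write $o_e=n_e(S^*)$, and assume $\opt=C(S^*)>0$. The potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ changes under a unilateral move exactly as the cost of the mover does, and $\Phi\le C\le2\Phi$.

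The \emph{regret} of player $i$ is $\reg_i(S)=c_i(S)-\min_{s\in\Sigma_i}c_i(S_{-i},s)$. The inequality $\sum_ic_i(S_{-i},s_i^*)\le\frac53\opt+\frac13C(S)$, valid for every state \cite{CK05,Rou15}, gives
\begin{equation}\label{eq:smooth}
C(S)\le\frac52\opt+\frac32\sum_i\reg_i(S).
\end{equation}

\begin{definition}[Response Rule]
A response rule $q$ consists, for every $k\geq 1$, of a continuous map $q^k$ from cost vectors $c\in\R^k$ to distributions on $[k]$ such that
\begin{itemize}
\item[(i)] permuting the entries of $c$ permutes those of $q^k(c)$;
\item[(ii)] adding the same constant to all entries of $c$ does not change $q^k(c)$;
\item[(iii)] $\eta_k=\sup_c\big(\sum_sq^k_s(c)c_s-\min_sc_s\big)$ is finite.
\end{itemize}
The \emph{noise level} of a game under $q$ is $\eta=\sum_i\eta_{k_i}$.
\end{definition}

For example, a player may minimize $c_s+\xi_s$, where the $\xi_s$ are independent samples from an atomless distribution with finite mean. This is a response rule with $\eta_k\le2k\,\E|\xi_1|$. Exact best response is not continuous and is therefore not a response rule. By Markov's inequality, if one strategy is cheaper than all the others by a \emph{margin} of at least $F$, then it is chosen with probability at least $1-\eta_k/F$.

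The \emph{logit} rule with temperature $\tau>0$ is $q^k_s(c)=e^{-c_s/\tau}/\sum_{s'}e^{-c_{s'}/\tau}$. It satisfies $\eta_k\ge\frac13\tau\ln k$, as the vector $(0,\tau\ln k,\dots,\tau\ln k)$ shows, and the standard entropy bound gives $\eta_k\le\tau\ln k$.

A \emph{schedule} is a fixed sequence $\pi(1),\pi(2),\dots$ of players. Together with a rule $q$ and an initial state $S^0$, it defines random states $S^1,S^2,\dots$. At step $t$, player $i=\pi(t)$ \emph{responds} by drawing her new strategy from $q^{k_i}$ applied to $(c_i(S^{t-1}_{-i},s))_{s\in\Sigma_i}$. We call $c_i(S^t)$ her \emph{immediate cost}. Conditionally on the past, the expectation of $\reg_i(S^t)$ is at most $\eta_{k_i}$. The next notions come from \cite{FMS}.

\begin{definition}[Liveness and Fairness]
Divide a schedule into consecutive blocks of $T$ steps, called \emph{coverings}. The schedule is $T$-\emph{live} if every player responds in every covering. It is $(T,\beta)$-\emph{fair} if, moreover, no player responds more than $\beta$ times in a covering.
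\end{definition}

For a $T$-live schedule and $t\ge T$, let $\last_t(i)$ be the last step up to $t$ at which $i$ responds. Then $t-2T<\last_t(i)\le t$. Logarithms written $\log$ are binary.

\section{The Impact of Fairness under Noise}\label{sec:main}

We prove an upper bound for logit in Subsection~\ref{sub:logit} and one for all rules in Subsection~\ref{sub:ub}. Subsection~\ref{sub:lb} shows that the second bound is tight for every rule except logit. Both upper bounds use the following lemma, whose first inequality is from \cite{FMS}.

\begin{lemma}\label{lem:last}
For every rule, every $T$-live schedule and every $t\ge T$,
$$C(S^t)\le2\sum_ic_i(S^{\last_t(i)})\qquad\text{and}\qquad\E\,C(S^t)\le2(n\opt+\eta).$$
\end{lemma}
\begin{proof}
Order the users of a resource $e$ in $S^t$ by their last responses. The $j$-th of them paid at least $f_e(j)$ for $e$ immediately after that response. Hence the sum of these immediate costs is at least $\Phi(S^t)\ge C(S^t)/2$. Since $f_e(n)\le nf_e(1)$, strategy $s_i^*$ never costs more than $nc_i(S^*)$. Therefore
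\begin{equation}\label{eq:imm}
c_i(S^{\last_t(i)})\le nc_i(S^*)+\reg_i(S^{\last_t(i)}),
\end{equation}
and the second inequality follows by taking expectations.\qed
\end{proof}

\subsection{Upper bound for the logit rule}\label{sub:logit}

Throughout this subsection the rule is logit with temperature $\tau$, the schedule is $T$-live, and $\eta\le\opt$. Let $\mu_t$ be the distribution of $S^t$, and put $h_t=\|\sqrt{\mu_t}-\sqrt{\mu_{t-1}}\|_2$.

A player has small regret just after she responds, but an unfair schedule can let the others change the state before we look at it. We show that they can rarely change its \emph{distribution}. This is the local stationarity idea of \cite{LMRRW24}, applied to an arbitrary fixed order of updates.

\begin{lemma}\label{lem:hell}
$\sum_{t>T}h_t^2\le7n\opt/\tau$.
\end{lemma}
\begin{proof}
Let $\nu(S)\propto e^{-\Phi(S)/\tau}$ be the Gibbs distribution and let $i=\pi(t)$. Since $\Phi$ is an exact potential, $\mu_t(S)=\mu_{t-1}(S_{-i})\,\nu(s_i\mid S_{-i})$. Thus $\ln(\mu_t/\nu)$ depends only on $S_{-i}$, and it has the same expectation under $\mu_{t-1}$ and $\mu_t$. This gives the Pythagorean identity \cite{Cs75}
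$$\KL(\mu_{t-1}\|\nu)-\KL(\mu_t\|\nu)=\KL(\mu_{t-1}\|\mu_t)\ge h_t^2,$$
where the last step is the standard comparison of relative entropy with Hellinger distance. Summing over $t>T$, and using $\Phi\ge0$ and Lemma~\ref{lem:last},
$$\sum_{t>T}h_t^2\le\KL(\mu_T\|\nu)\le\frac{\E\,\Phi(S^T)}{\tau}+\sum_i\ln k_i\le\frac{2n\opt+2\eta+3\eta}{\tau}\le\frac{7n\opt}{\tau}.$$
\qed
\end{proof}

\begin{lemma}\label{lem:reg}
For $t\ge3T$ let $D_t=\sum_{s=t-2T+1}^th_s$. Then $\sum_i\E\,\reg_i(S^t)\le\eta+22n^2D_t\opt$.
\end{lemma}
\begin{proof}
We first bound second moments. Immediately after a response of $i$, her regret exceeds $\tau(\ln k_i+z)$ with probability at most $e^{-z}$, for all $z\ge0$. Its $L^2$ norm is therefore at most $\tau(\ln k_i+\sqrt2)\le10\eta_{k_i}$ if $k_i\ge2$, and it is zero if $k_i=1$. At any step $s\ge T$, player $i$ still uses the strategy chosen at $\last_s(i)$, so $\reg_i(S^s)\le c_i(S^s)\le nc_i(S^{\last_s(i)})$. By (\ref{eq:imm}), the $L^2$ norm of $\reg_i(S^s)$ is at most
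$$B_i=n^2c_i(S^*)+10n\eta_{k_i},\qquad\text{and}\qquad\sum_iB_i\le11n^2\opt.$$

Now let $s=\last_t(i)$. Then $s>T$ and $\|\sqrt{\mu_t}-\sqrt{\mu_s}\|_2\le D_t$. By the Cauchy--Schwarz inequality,
$$\E\,\reg_i(S^t)-\E\,\reg_i(S^s)=\sum_S\reg_i(S)\big(\sqrt{\mu_t(S)}+\sqrt{\mu_s(S)}\big)\big(\sqrt{\mu_t(S)}-\sqrt{\mu_s(S)}\big)\le2B_iD_t.$$
Since $\E\,\reg_i(S^s)\le\eta_{k_i}$, summing over $i$ proves the lemma.\qed
\end{proof}

\begin{theorem}\label{thm:logit}
Consider a linear congestion game played with the logit rule at temperature $\tau$, with $\eta\le\opt$. For every $T$-live schedule, every initial state and every $\delta>0$,
$$\E\,C(S^t)\le\Big(\frac52+\delta\Big)\opt+\frac32\eta$$
holds for all but $3T+O\big(n^5T^2\opt/(\tau\delta^2)\big)$ steps $t$.
\end{theorem}
\begin{proof}
By (\ref{eq:smooth}) and Lemma~\ref{lem:reg}, the inequality holds at every $t\ge3T$ with $33n^2D_t\le\delta$. By Cauchy--Schwarz and Lemma~\ref{lem:hell}, $\sum_{t\ge3T}D_t^2\le4T^2\sum_{s>T}h_s^2\le28nT^2\opt/\tau$. This bounds the number of steps with $D_t>\delta/(33n^2)$ as claimed.\qed
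\end{proof}

\subsection{Upper bound for all rules}\label{sub:ub}

The bound $O(\beta)$ of \cite{FMS} survives the addition of noise. We follow their scheme of a square-root recursion between coverings, with an argument based on peak loads.

Fix any rule with $\eta\le\opt$ and a $(T,\beta)$-fair schedule. Let $M_{j,e}$ be the largest load of $e$ in the states $S^{(j-1)T},\dots,S^{jT}$, and define
$$\rho_j=\sum_eo_ef_e(\min\{M_{j,e}+1,n\}),\qquad y_j=\frac{\E\rho_j+\eta}{\opt}\le n+1.$$
In covering $j$, an immediate cost of player $i$ is at most $\sum_{e\in s_i^*}f_e(\min\{M_{j,e}+1,n\})$ plus her regret. So if we fix at most one response of each player in this covering, their immediate costs have expected sum at most $y_j\opt$. For all responses of the covering, the expected sum is at most $\beta y_j\opt$.

\begin{lemma}\label{lem:rec}
$y_{j+1}\le\sqrt{2y_j}+2\beta+4$ for all $j\ge1$.
\end{lemma}
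\begin{proof}
Write $M_e=M_{j+1,e}$ and $x_e=n_e(S^{jT})$, and define $m\geq 0$ by $m^2\opt=\E\sum_ea_eM_e^2$. For every integer $z$ with $x_e<z\le M_e$, some response in covering $j+1$ raises the load of $e$ to $z$, and its immediate cost includes $a_ez$. Hence $\frac12\sum_ea_e(M_e^2-x_e^2)$ is at most the sum of all immediate costs in that covering. By Lemma~\ref{lem:last}, $\E\sum_ea_ex_e^2\le\E\,C(S^{jT})\le2y_j\opt$. Thus $m^2\le2y_j+2\beta y_{j+1}$.

On the other hand, $\rho_{j+1}\le\sum_ea_eo_eM_e+\opt$, so Cauchy--Schwarz gives $y_{j+1}\le m+2$. If $y_{j+1}>2\beta+4$, these two inequalities yield $y_{j+1}(y_{j+1}-2\beta-4)\le2y_j$, and the lemma follows.\qed
\end{proof}

\begin{theorem}\label{thm:ub}
Consider a linear congestion game played with any response rule, with $\eta\le\opt$. For every $(T,\beta)$-fair schedule and every initial state, $\E\,C(S^t)\le(16\beta+64)\opt$ for all $t\ge T(1+\lceil\log\log(n+1)\rceil)$.
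\end{theorem}
\begin{proof}
Lemma~\ref{lem:rec} gives $y_{j+1}\le\max\{\sqrt{8y_j},4\beta+8\}$. By induction, $y_j\le\max\{8(n+1)^{2^{1-j}},4\beta+8\}$. This is at most $4\beta+16$ once $j\ge1+\lceil\log\log(n+1)\rceil$. If $jT\le t<(j+1)T$, all last responses lie in coverings $j$ and $j+1$, so $\E\,C(S^t)\le2(y_j+y_{j+1})\opt$ by Lemma~\ref{lem:last}.\qed
\end{proof}

\subsection{Lower bound}\label{sub:lb}

\begin{theorem}\label{thm:lb}
Let $q$ be a response rule that is not logit. There is a constant $c_q>0$ such that, for every $\epsilon\in(0,1]$ and every $\beta\ge1/(c_q\epsilon)$, there are a linear congestion game and a periodic $(T,\beta)$-fair schedule with the following properties.
\begin{itemize}
\item[(i)] Every player $i$ has $\eta_{k_i}\le\epsilon\min_Sc_i(S)$. In particular, $\eta\le\epsilon\cdot\opt$.
\item[(ii)] For every initial state and every $t\ge2T$, with probability at least $0.99$, $C(S^t)\ge c_q\,\epsilon\beta\cdot\opt$.
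\end{itemize}
\end{theorem}

The proof has three stages. We first obtain a two-player engine from $q$. We then build a clock that is powered by engines and synchronizes itself with the schedule. Finally, we use clocks to keep most of the players away from their optimal strategies.

\subsubsection*{The engine.}
Consider two players $X$ and $Y$, with strategy sets $[k]$ and $\{0,1\}$ and a common cost function. A \emph{round} is a response of $X$ followed by a response of $Y$.

\begin{lemma}\label{lem:engine}
Suppose that $q$ is not logit. Then there are integers $k\ge2$ and $P,R\ge1$, a real $\omega>0$, and cost functions
$$U_j(x,y)=u_j(x)+v_j(y)+J(x,y),\qquad j\in\Z_P,$$
with $u_j,v_j,J\ge0$, such that the following holds for every $j\in\Z_P$. After $R$ rounds under the common cost $U_j$, from any initial pair of strategies,
$$\E\,[U_{j+1}(X,Y)-U_j(X,Y)]\le-\omega.$$
\end{lemma}

It is important that $J$ does not depend on $j$, because linear delays only provide interactions between pairs of players.

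\begin{proof}
Let $g(h)$ be the probability of the second strategy under $q^2(0,h)$. The function $g$ is continuous and $g(0)=1/2$. Since $\eta_2<\infty$, it tends to $1$ at $-\infty$ and to $0$ at $+\infty$. It is therefore uniformly continuous. Choose $\delta>0$ such that $|g(h)-g(h')|\le1/4$ whenever $|h-h'|\le2\delta$.

Fix $k\ge2$ and $d\in(-\delta,\delta)^k$, and write $p=q^k$. For $z=(u,h)\in\R^k\times\R$ consider the common cost
$$U^z(x,y)=u_x+y(h+d_x).$$
Player $X$ responds with $p(u)$ if $Y=0$ and with $p(u+d)$ if $Y=1$. Player $Y$ chooses $1$ with probability $g(h+d_X)$. One round thus transforms $\Pr[Y=1]$ by an affine map of slope at most $1/4$ in absolute value. Consequently the distribution of $X$ and $\Pr[Y=1]$ converge, from any start, to the unique solution $(\alpha,\theta)$ of
\begin{equation}\label{eq:fix}
\alpha=(1-\theta)p(u)+\theta\,p(u+d),\qquad\theta=\sum_x\alpha_xg(h+d_x).
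\end{equation}
This defines a continuous vector field $V(z)=(\alpha,\theta)$ on $\R^{k+1}$. Under repeated rounds with cost $U^z$, the expectation of $U^{z'}-U^z$ tends to $V(z)\cdot(z'-z)$.

\medskip\noindent\emph{Case 1: for some $k$ and $d$, the field $V$ is not a gradient.}
Then its integral along some closed polygon is nonzero, and we orient the polygon so that the integral is negative. A fine Riemann sum gives points $z_j$, $j\in\Z_P$, such that the numbers $w_j=V(z_j)\cdot(z_{j+1}-z_j)$ have sum $-2P\omega$ for some $\omega>0$. We can therefore choose constants $\kappa_j$, $j\in\Z_P$, with $\kappa_{j+1}-\kappa_j=-2\omega-w_j$. Put $U_j=U^{z_j}+\kappa_j$. Under repeated rounds with cost $U_j$, the expectation of $U_{j+1}-U_j$ tends to $-2\omega$, so a large enough $R$ works for all $j$ and all starts. The functions $U_j$ have the required form with $J(x,y)=yd_x$. Adding constants independent of $j$ makes the three summands nonnegative.

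\medskip\noindent\emph{Case 2: $V$ is a gradient for all $k$ and $d$.}
We show that $q$ is then logit, contrary to the assumption. Fix $k$. For $d=0$ we have $\alpha=p(u)$, so $p=\nabla G$ for some $C^1$ function $G$. Since $p$ takes values in the simplex, $G$ is $1$-Lipschitz in the maximum norm, and $G(u+c\mathbf 1)=G(u)+c$. Let $\gamma(h)=\int_0^hg$. Now fix any $d\in(-\delta,\delta)^k$ and write $V=\nabla\Psi$. We compute $\Psi$ in two systems of coordinates.

First use the coordinates $(u,\Delta)$, where
$$\Delta=h+G(u+d)-G(u)=h+\int_0^1p(u+sd)\cdot d\;\mathrm{d}s.$$
Note that $|\Delta-h|<\delta$. In these coordinates, the gradient of $\Psi$ with respect to $u$ is $\alpha+\theta(p(u)-p(u+d))$, which equals $p(u)$ by (\ref{eq:fix}). Its derivative with respect to $\Delta$ is $\theta$. Hence $\Psi=G(u)+\psi(\Delta)$ for some function $\psi$, and $\theta=\psi'(\Delta)$ depends on $\Delta$ alone. To identify $\psi'$, keep $\Delta$ and $u_2,\dots,u_k$ fixed and let $u_1\to-\infty$. As $\eta_k<\infty$, the distributions $p(u+sd)$ concentrate on strategy $1$, uniformly for $s\in[0,1]$. So $\alpha_1\to1$ and $h+d_1\to\Delta$, and (\ref{eq:fix}) gives $\psi'(\Delta)=g(\Delta)$. After changing $\Psi$ by a constant,
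$$\Psi=G(u)+\gamma(\Delta).$$

Next use the coordinates $(\bar u,h)$, where $\bar u_x=u_x+\gamma(h+d_x)$. Here the derivative of $\Psi$ with respect to $h$ is $\theta-\sum_x\alpha_xg(h+d_x)=0$, so $\Psi$ depends on $\bar u$ alone. Keep $\bar u$ fixed and let $h\to+\infty$. We have $\Psi=G(u+\gamma(\Delta)\mathbf1)$, and the $x$-th entry of the argument is $\bar u_x+\gamma(\Delta)-\gamma(h+d_x)$. It tends to $\bar u_x$, because $|\Delta-h-d_x|<2\delta$ and $g$ vanishes at $+\infty$. Therefore $\Psi=G(\bar u)$.

Comparing the two expressions at $h=0$, we obtain, for all $u\in\R^k$ and all $d\in(-\delta,\delta)^k$,
\begin{equation}\label{eq:fub}
G(u)+\gamma\big(G(u+d)-G(u)\big)=G\big(u_1+\gamma(d_1),\dots,u_k+\gamma(d_k)\big).
\end{equation}
Both sides are $C^1$ in $(u,d)$. Differentiating with respect to $d_x$ and to $u_x$ gives
$$g(\Delta)\,p_x(u+d)=g(d_x)\,p_x(\bar u),\qquad(1-g(\Delta))\,p_x(u)+g(\Delta)\,p_x(u+d)=p_x(\bar u).$$
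Subtracting, $(1-g(\Delta))p_x(u)=(1-g(d_x))p_x(\bar u)$. On $(-\delta,\delta)$, which contains $\Delta$ and $d_x$, we have $1/4\le g\le3/4$. Writing $\varphi=g/(1-g)$ there, we conclude that
\begin{equation}\label{eq:db}
p_x(u+d)=p_x(u)\,\frac{\varphi(d_x)}{\varphi(\Delta)},
\end{equation}
where $\varphi(\Delta)$ does not depend on $x$.

By symmetry $p(0)$ is uniform. Let $s$, $s'$ and $s+s'$ lie in $(-\delta,\delta)$, and use (\ref{eq:db}) to compute $p_1/p_2$ at $(s+s',0,\dots,0)$, once in one step from $0$ and once in two. Since $\varphi(0)=1$, we get $\varphi(s+s')=\varphi(s)\varphi(s')$. By continuity, $\varphi(s)=e^{-\lambda s}$ on $(-\delta,\delta)$ for some $\lambda$, which depends only on $g$ and not on $k$. Going from $0$ to an arbitrary $u$ in small steps, (\ref{eq:db}) gives $p_x(u)\propto e^{-\lambda u_x}$. Finally, $\lambda>0$ because $\eta_k<\infty$. So $q$ is logit with temperature $1/\lambda$.\qed
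\end{proof}

For the rest of this subsection we fix the objects of Lemma~\ref{lem:engine}, together with a common upper bound $D$ on all values of $u_j(x)+v_j(y)$ and $J(x,y)$.

\subsubsection*{The clock.}
We connect players through \emph{links}, each of which consists of new resources. The notation $[\,\cdot\,]$ around a condition stands for its indicator. Strategies are treated as distinct named objects, which can be ensured by resources of zero delay.

\begin{lemma}\label{lem:links}
For two players and a weight $w\ge0$, each of the following can be realized with linear delays.
\begin{itemize}
\item[(a)] \emph{Product link.} Some strategies of each player are marked. Each of the two players pays $w$, and pays another $w$ if both use marked strategies.
\item[(b)] \emph{Mismatch link.} Some strategies of each player carry a label. A player with an unlabelled strategy pays nothing. A player with a labelled strategy pays $2w$, and pays another $w$ if the other player's strategy carries a different label.
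\end{itemize}
\end{lemma}
\begin{proof}
For (a), put one resource of delay $wx$ in all marked strategies, and a private resource of constant delay $w$ in the other ones. For (b), view the labels as vectors in $\mathbb F_2^m$, with $m\ge1$ minimal. Create a resource of delay $2^{1-m}wx$ for each pair in $\mathbb F_2^m\times\mathbb F_2$. With label $\xi$, the first player uses the resources $(y,\langle y,\xi\rangle)$ for all $y$. With label $\xi'$, the second uses $(y,\langle y,\xi'\rangle+1)$ for all $y$. They share $2^{m-1}$ resources if $\xi\ne\xi'$, and none otherwise.\qed
\end{proof}

Mismatch links play the role of the address resources of \cite{FMS}. Using a Hadamard code avoids an overhead logarithmic in the number of labels.

Let $F\ge1$ and let $b\ge2$ be a multiple of $P$. Put $N=\lceil8F/\omega\rceil$ and $M=ND+2F$. An $(F,b)$-\emph{clock} consists of a \emph{leader} and a \emph{follower}, with strategies $A,A'\in\Z_{2b}=\{0,\dots,2b-1\}$, a \emph{gate} with strategy $Z\in\{0,1\}$, and $N$ \emph{engines}, each a pair of players $(X_i,Y_i)$ as in Lemma~\ref{lem:engine}. The \emph{signal} of the clock is $A\bmod b$. Using Lemma~\ref{lem:links}, we give the following terms to both players involved, up to additive constants.
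\begin{itemize}
\item Leader and follower pay $(M+F)[A\ne A']+M[A\ne A'+1]$. This uses two mismatch links.
\item Leader and gate pay $F[\lfloor A/b\rfloor\ne Z]+M[A=(Z+1)b+1]$, with the last equality taken in $\Z_{2b}$. This uses one mismatch link and two product links. We call $(Z+1)b+1$ the \emph{barrier}.
\item With $j=A\bmod P$, the leader and $X_i$ pay $u_j(X_i)$, the leader and $Y_i$ pay $v_j(Y_i)$, and $X_i$ and $Y_i$ pay $J(X_i,Y_i)$. This uses $Pk+2P+2k$ product links per engine, each of weight at most $D$.
\end{itemize}

In a \emph{tick}, the follower responds, then every engine performs $R$ rounds, and then the leader responds. A \emph{cycle} is one response of the gate followed by $b$ ticks. Players outside the clock may respond between ticks.

An \emph{error} is one of two events. The first is that the leader, the follower or the gate has a cheapest strategy with margin at least $F$ and does not choose it. The second is that, after the engine rounds of a tick and with $j=A\bmod P$,
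$$\sum_{i=1}^N\big(U_{j+1}(X_i,Y_i)-U_j(X_i,Y_i)\big)>-4F.$$

\begin{lemma}\label{lem:clock}
There is a constant $C_0\ge1$, depending only on $q$, with the following properties. Suppose that an $(F,b)$-clock is part of a game in which, among its players, only the leader has further non-constant costs. Suppose also that in every state these costs differ by at most $F$ between any two of her strategies.
\begin{itemize}
\item[(a)] The total cost of the clock's own resources is always at most $C_0F$, and $N(\eta_k+\eta_2)\le C_0F$.
\item[(b)] Each response of the gate, and each tick, contains an error with probability at most $(C_0+\eta_2+2\eta_{2b})/F$, conditionally on the past.
\item[(c)] From any state, a cycle without errors ends with signal $0$. If it also starts with signal $0$, then the signal after its $j$-th tick is $j\bmod b$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $N$ and $M$ are $O(F)$, with constants depending only on $q$.

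For (b), errors of the first kind are bounded by Markov's inequality. During the engine rounds the leader is fixed. By shift invariance, the engines then evolve independently, each as under the common cost $U_j$. The sum defining the second kind of error thus has $N$ independent terms in $[-D,D]$, each of mean at most $-\omega$. As $4F\le N\omega/2$, Chebyshev's inequality bounds the probability of this error by $4D^2/(N\omega^2)\le D^2/(2\omega F)$.

For (c), note that the barrier belonging to $Z=\lfloor A/b\rfloor$ lies in the other half of $\Z_{2b}$ than $A$. So the gate chooses $Z=\lfloor A/b\rfloor$, with margin at least $F$, and the leader is then not at the barrier.

Consider a tick in which the leader starts at a position $a$ other than the barrier. The follower chooses $A'=a$, with margin $F$. We compare the leader's cost of a position $a'\ne a$ with that of $a$. The follower terms add $F$ if $a'=a+1$, and $M+F$ otherwise. The barrier adds $M$ if it is at $a'$. The gate's mismatch link and the outside costs each change the difference by at most $F$. The engines change it by at most $ND$, and they contribute at most $-4F$ if $a'=a+1$. Hence:
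\begin{itemize}
\item if $a'\ne a+1$, or if $a'=a+1$ is the barrier, the difference is at least $M+F-2F-ND=F$;
\item if $a'=a+1$ is not the barrier, the difference is at most $F+2F-4F=-F$.
\end{itemize}
Thus the leader advances by one position, unless the next position is the barrier, in which case she stays. She starts the cycle in $\{Zb,\dots,(Z+1)b-1\}$. So she reaches $(Z+1)b$ within $b$ ticks and remains there. If she starts at $Zb$, she advances in every tick.\qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lb}.}
Let $r\ge4C_0/\epsilon$ be a multiple of $P$. Let $K\ge2$ and $L\ge1$ be integers with $r^L\ge K$, and let $\sigma\ge2$ be a scale to be chosen below. Put
$$b=7rK,\qquad H_\ell=\sigma(7K)^{L-\ell}\quad(0\le\ell\le L),\qquad W=b^L\sigma.$$
Then $b^\ell H_\ell=Wr^{\ell-L}$, and so $\sum_{\ell<L}b^\ell H_\ell\le2W/r$.

\medskip\noindent\emph{The game.}
Take a complete $b$-ary tree with levels $0,\dots,L$, and number the children of each internal node $1,\dots,b$, identified with $\Z_b$. Every node has a \emph{team} of $K$ players.

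A team member at level $\ell\ge1$ has a strategy \emph{home}, consisting of one resource of delay $(H_\ell/K)x$. Different members have different home resources. A member of a leaf has one more strategy, \emph{away}, which is a private resource of constant delay $\sigma/2$.

A member of an internal node at level $\ell$ has, for each child $j$, a strategy \emph{visit $j$}. It contains all $K$ home resources of that child and carries the label $j$; the home strategy is unlabelled. Any two members of the team are joined by a mismatch link of weight $H_{\ell+1}$. The node also has its own $(H_\ell,b)$-clock. The leader's strategies are labelled by the signal, and she is joined to each member by a mismatch link of weight $2H_{\ell+1}$. These links change her cost by at most $2KH_{\ell+1}\le H_\ell$, so Lemma~\ref{lem:clock} applies.

Finally, every player $i$ gets a private resource of constant delay $\eta_{k_i}/\epsilon$ in all her strategies. This gives property (i) and has no effect on the dynamics. We leave these constants out when we compare strategies.

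We say that a non-root node is \emph{blocked} if all members of its parent's team visit it.

\medskip\noindent\emph{Claim 1. A member of a blocked leaf prefers to be away. A member of the root, or of a blocked internal node, prefers to visit the child given by the signal of the node's clock. In both cases the margin is at least $\sigma/2$.}

\smallskip
At a blocked node of level $\ell$, the home strategy costs more than $H_\ell$. For a leaf $H_L=\sigma$, which proves the first statement. For an internal node put $H=H_{\ell+1}\ge\sigma$, and fix a member. Suppose that $m$ of her teammates visit some child and that $m_j$ of them visit child $j$. Let $\phi_j\in[0,1]$ be the fraction of the team of child $j$ that is at home. By visiting $j$ she pays $H(1+m_j+\phi_j)$ for the home resources, $H(2K-2+m-m_j)$ for the links to her teammates, and $H(4+2[j\ne\text{signal}])$ for the link to the leader. The terms $m_j$ cancel, and the total is
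\begin{equation}\label{eq:visit}
H\big(2K+3+m+\phi_j+2[j\ne\text{signal}]\big).
\end{equation}
The signalled child is thus cheaper than every other child by at least $H$. It costs at most $(3K+3)H\le6KH$, whereas home costs more than $H_\ell=7KH$. This proves the claim.

\medskip\noindent\emph{The schedule.}
For a leaf $v$, the procedure $\run(v)$ lets each member of $v$ respond once. For an internal node $v$, it lets the gate of $v$ respond and then does the following for $j=1,\dots,b$:
\begin{enumerate}
\item perform one tick of the clock of $v$;
\item let each member of $v$ respond once;
\item call $\run$ on the $j$-th child of $v$.
\end{enumerate}
One covering is $\run(\text{root})$, and the schedule repeats it forever. Each node is called once per covering. Hence each clock performs exactly one cycle per covering, and the schedule is $(T,Rb)$-fair.

We also count as an error any response in which a team member has a cheapest strategy with margin at least $\sigma/2$ and does not choose it. A covering contains $O(Kb^L)$ ticks and responses of gates and team members. Let $\bar\eta=C_0+\eta_2+\eta_b+\eta_{b+1}+\eta_{2b}$. Since every $H_\ell$ is at least $\sigma$, each of these contains an error with conditional probability $O(\bar\eta/\sigma)$. We set $\sigma=C_1Kb^L\bar\eta$ for a large absolute constant $C_1$. Then any three consecutive coverings are free of errors with probability at least $0.99$, whatever state they start from.

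\medskip\noindent\emph{Claim 2. $\opt\le5W$.}

\smallskip
We first bound the noise. By Lemma~\ref{lem:clock}(a), the engine players contribute at most $C_0\sum_{\ell<L}b^\ell H_\ell\le2C_0W/r$ to $\eta$. The $O(Kb^L)$ other players contribute at most $\sigma\le W/r$, if $C_1$ is large enough. So $\eta\le3C_0W/r\le\epsilon W$, and the private constants $\eta_{k_i}/\epsilon$ sum to at most $W$.

Now let the root team visit child $1$, let all other teams stay at home, and let the clock players choose arbitrarily. Without the visitors, the home resources would cost $\sum_{\ell\ge1}b^\ell H_\ell\le2W$. The visitors add $KH_1$ to the cost of the team of child $1$, and by (\ref{eq:visit}) they pay at most $K(3K+5)H_1$ themselves. Together this is at most $6K^2H_1\le KH_0=KWr^{-L}\le W$. The players of a clock at level $\ell$ pay at most $C_0H_\ell+6KH_{\ell+1}\le(C_0+1)H_\ell$. Over all clocks this is at most $2(C_0+1)W/r\le W$. Adding up proves the claim.

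\medskip\noindent\emph{The dynamics.}
Let $jT\le t<(j+1)T$ with $j\ge2$, and suppose that coverings $j-1$, $j$ and $j+1$ contain no error. By Lemma~\ref{lem:clock}(c), all signals are $0$ at the start of coverings $j$ and $j+1$. In both of these coverings, each clock therefore shows signal $i\bmod b$ after its $i$-th tick.

We argue by induction on the level that, in these two coverings, every non-root node $v$ is blocked throughout $\run(v)$. Let $v$ be the $i$-th child of a node that is the root or is blocked throughout its own call. By Claim~1, all members of that node choose to visit $v$ just before $\run(v)$ is called, and they do not respond during the call. This completes the induction.

Hence every response of a leaf member in coverings $j$ and $j+1$ is to be away. All $Kb^L$ leaf members are thus away at step $t$, and by Claim~2,
\begin{equation}\label{eq:final}
C(S^t)\ge Kb^L\frac\sigma2=\frac{KW}2\ge\frac K{10}\opt.
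\end{equation}

It remains to choose the parameters. Let $r$ be the least multiple of $P$ with $r\ge4C_0/\epsilon$, so that $r\le(4C_0+P)/\epsilon$. Put $c_q=1/(140R(4C_0+P))$ and $K=\lfloor\beta/(7rR)\rfloor$. For $\beta\ge1/(c_q\epsilon)$ we have $K\ge2$, and we take $L=\lceil\log K\rceil$. Then $Rb\le\beta$ and $K/10\ge\beta/(140rR)\ge c_q\epsilon\beta$.\qed

\medskip
We can now state the dichotomy. Let $\mathcal A_q(\beta,\epsilon)$ be the supremum of $\limsup_{t\to\infty}\E\,C(S^t)/\opt$ over all linear congestion games with $\eta\le\epsilon\cdot\opt$, all $T$, all $(T,\beta)$-fair schedules and all initial states. Theorems~\ref{thm:logit}, \ref{thm:ub} and~\ref{thm:lb} give the following.

\begin{corollary}\label{cor:dich}
Fix a response rule $q$ and $\epsilon\in(0,1]$. If $q$ is logit, then $\mathcal A_q(\beta,\epsilon)\le\frac52+\frac32\epsilon$ for all $\beta$. Otherwise $\mathcal A_q(\beta,\epsilon)=\Theta(\beta)$ as $\beta\to\infty$.
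\end{corollary}

The games that give the linear dependence on $\beta$ have size superpolynomial in $\beta$. A tree of depth one already gives a ratio polynomial in the size of the game.

\begin{corollary}\label{cor:poly}
Let $q$ be a response rule that is not logit and has $\eta_k\le k^{O(1)}$, for example probit. For infinitely many $n$ there are an $n$-player linear congestion game, with polynomially many strategies and resources and with $\eta\le n^{-\Omega(1)}\opt$, and a periodic $T$-live schedule with $T=n^{O(1)}$, such that $\E\,C(S^t)\ge n^{\Omega(1)}\opt$ for every initial state and every $t\ge2T$.
\end{corollary}
\begin{proof}
Use the construction with $L=1$, $K=r$ and $\epsilon=4C_0/r$, for large multiples $r$ of $P$. Then $b=7r^2$ and $\sigma=r^{O(1)}$, and the single clock has $O(\sigma r)$ engines. The number of players lies between $r$ and $r^{O(1)}$. The numbers of strategies and resources, and $T$, are $r^{O(1)}$ as well. Now apply (\ref{eq:final}).\qed
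\end{proof}

\section{Symmetric Congestion Games}\label{sec:sym}

Symmetric games are insensitive to unfairness under exact best responses \cite{FMS}. The proof of that result uses the fact that the potential never increases, which fails for noisy rules. The conclusion still holds for all of them, so asymmetry is necessary in Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:sym}
Consider a symmetric linear congestion game played with any response rule, with $\eta\le\opt$. For every $T$-live schedule and every initial state, $\E\,C(S^t)\le32\opt$ for all $t\ge T(1+2\lceil\log\log(n+1)\rceil)$.
\end{theorem}
\begin{proof}
Let $y_j=\sup_{t\ge(2j-1)T}\E\,C(S^t)/\opt$. By Lemma~\ref{lem:last}, $y_1\le2(n+1)$. A player responding in state $S$ can choose any of $s_1^*,\dots,s_n^*$. By averaging and Cauchy--Schwarz, her cheapest strategy costs at most
$$\frac1n\sum_eo_ef_e(n_e(S)+1)\le\frac1n\Big(\sqrt{\opt\cdot C(S)}+\opt\Big).$$
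If $t\ge(2j+1)T$, then $\last_t(i)-1\ge(2j-1)T$ for all $i$. Lemma~\ref{lem:last} and Jensen's inequality therefore give $y_{j+1}\le2\sqrt{y_j}+4$. By induction $y_j\le16(n+1)^{2^{1-j}}$, which is at most $32$ for $j=1+\lceil\log\log(n+1)\rceil$.\qed
\end{proof}

\section{Conclusion and Extensions}\label{sec:conc}

For linear congestion games and schedules fixed in advance, logit is the only response rule whose efficiency does not depend on fairness. With every other rule, the worst-case long-run ratio grows linearly with $\beta$.

The order of play is essential for this gap. If the responding player is drawn uniformly at random, then under any rule the potential falls in expectation by at least $(\sum_i\reg_i(S)-\eta)/n$ in state $S$. As in \cite{Rou15}, inequality (\ref{eq:smooth}) then bounds the long-run average expected cost by $\frac52\opt+\frac32\eta$.

It is also essential that the players share one temperature. In the proof of Lemma~\ref{lem:engine}, the players $X$ and $Y$ may use different rules, and Case~2 forces the temperature of $X$ to be the one determined by $g$. So Theorem~\ref{thm:lb} also holds for populations that mix logit players of two different temperatures.

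Finally, the long-run classification extends to players who take their current strategy into account. An \emph{inertial rule} assigns to each $c\in\R^k$ a $k\times k$ stochastic matrix with positive entries, whose rows are indexed by the current strategy. We require that it be continuous, symmetric and shift invariant, and that every row have expected regret at most some $\eta_k<\infty$. The stationary distribution of this matrix is unique and continuous in $c$, and it defines a response rule $\bar q$. Theorems~\ref{thm:ub} and~\ref{thm:sym} use only the regret bound, so they hold for inertial rules.

\begin{theorem}\label{thm:inertia}
Consider an inertial rule. If $\bar q$ is logit, then $\limsup_t\E\,C(S^t)\le\frac52\opt+\frac32\eta$ in every linear congestion game, under every $T$-live schedule. Otherwise, the conclusion of Theorem~\ref{thm:lb} holds for this rule.
\end{theorem}
\begin{proof}
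If $\bar q$ is logit, then every response preserves the Gibbs distribution $\nu$. Each covering has a positive transition matrix, and there are finitely many possible coverings of length $T$. So the distribution of $S^t$ converges to $\nu$. Since $\nu$ is invariant under a response of $i$, her expected regret under $\nu$ is at most $\eta_{k_i}$, and (\ref{eq:smooth}) applies.

Otherwise, apply Lemma~\ref{lem:engine} to $\bar q$. The engine involves finitely many cost vectors. Replace each of its responses by a sufficiently large constant number of consecutive responses of the same player. The lemma then holds for the inertial rule with $\omega/2$ in place of $\omega$. For all the other players, the proof of Theorem~\ref{thm:lb} uses only the regret bound.\qed
\end{proof}

For example, let a logit player add a switching cost $\kappa>0$ to all strategies except her current one. For the costs $(0,h)$, put $z=e^{-h/\tau}$ and $\vartheta=e^{-\kappa/\tau}$. The stationary odds of the second strategy are $z(\vartheta+z)/(1+\vartheta z)$, which is not a power of $z$. So adding any positive switching cost to logit makes the ratio $\Theta(\beta)$ again.

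Several questions remain open. We have not determined how $\mathcal A_q(\beta,\epsilon)$ depends on $\epsilon$, nor whether every rule other than logit exceeds the price of anarchy already under round robin. Theorem~\ref{thm:logit} does not cover schedules that react to the state, and its polynomial is probably far from optimal. It would also be interesting to know whether Theorem~\ref{thm:lb} holds when the strategies are the paths of a network.

\end{document}
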